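\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Square-Root Law for Low-Degree Gradient Inversion in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) relies on aggregation to hide each training sample among many others. A gradient with $p$ entries contains enough equations to determine about $p/d$ samples of dimension $d$, and it has been unclear whether efficient attacks can approach this limit. This paper answers the question negatively for low-degree polynomial attacks. First, we prove that for any model whose per-sample gradients satisfy a moment condition, such attacks learn almost nothing about a targeted sample once the batch size $B$ is well above $\sqrt p$. No added noise is needed. Next, we verify the condition for two-layer networks with Gaussian inputs, Lipschitz activations, and incoherent weights. The bound holds up to degree $d^{\Omega(1)}$, even if the attacker already knows $d^{\Omega(1)}$ bits about the target. Finally, we give two attacks on randomly initialized networks. Exhaustive search reconstructs the target for $B$ almost as large as $p/d$, so there is a polynomial statistical-computational gap. A constant-degree attack reconstructs it for $B$ almost as large as $\sqrt p$ at infinitely many width scalings, where the threshold exponent is therefore exact.
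\end{abstract}
\begin{IEEEkeywords}
Federated learning, gradient inversion, low-degree polynomials, statistical-computational gaps, hypercontractivity.
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), clients keep their data and report gradients to a server~\cite{McMahan}. With secure aggregation~\cite{Bonawitz}, the server sees only a sum over the samples of all participating clients. When no noise is added, the only protection of one sample is the presence of the others, as in noiseless privacy~\cite{Bhaskar}. It is therefore important to know how many samples must be aggregated.

Gradient inversion attacks fall into three groups. Optimization-based attacks fit a synthetic batch to the observed gradient~\cite{Zhu,Geiping} and are mainly evaluated empirically. Active attacks let the server choose weights that isolate individual samples~\cite{Fowl,Diana}. Algebraic attacks work at ordinary or random weights. In this group, Wang, Lee, and Lei~\cite{WLL} use tensor decomposition to recover $B=\tilde O(d^{1/4})$ linearly independent samples of dimension $d$, and SPEAR~\cite{SPEAR} recovers batches that are smaller than the dimensions of a ReLU layer.

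Much less is known about when attacks must fail. For a gradient with $p$ entries, counting equations suggests an obstruction only when $B$ exceeds about $p/d$~\cite{WLL}. Mutual information bounds for secure aggregation also grow linearly with the dimension of the gradient~\cite{Elkordy}. Inversion is NP-hard in the worst case, as noted in~\cite{WLL}, but this says nothing about typical data at typical weights.

Low-degree polynomials are a standard model for average-case hardness in estimation~\cite{SW}. They capture many spectral, moment, and message passing methods. The closest result to ours is due to Wein~\cite{Wein}, who showed that random order-$k$ tensors can be decomposed by low-degree polynomials up to rank about $d^{k/2}$ and no further. His lower bound expands the estimator in the underlying independent variables and builds a dual certificate, a strategy developed further by Sohn and Wein~\cite{Sohn}. We follow this strategy. However, the certificate in~\cite{Wein} depends on the entries of a rank-one tensor being monomials, and the gradient of a ReLU or tanh network has no such structure.

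Three questions thus remain: 1) whether a batch that is determined by its gradient can still be hard to extract, 2) at what batch size hardness begins, and 3) which property of the model causes it. Our answers are as follows.
\begin{itemize}
\item We prove a lower bound for an arbitrary model. If linear forms of the per-sample gradient have $L^{2D}$ norm at most $\Lambda$ times their standard deviation, then a degree-$D$ attack explains at most a fraction $O(D^3\Lambda^6\sqrt p/B)$ of the variance of any attribute of the target. The certificate is the formal inverse of an exponential tilt, and a Schatten 4-norm estimate replaces all model-specific combinatorics.
\item We verify the moment condition for two-layer networks of polynomial width with any Lipschitz activation. For every $\delta>0$, attacks of degree $d^{\Omega(1)}$ fail when $B\ge d^{\delta}\sqrt p$.
\item We show that, at random initialization, exhaustive search succeeds when $d\le B\le d^{-1-\delta}p$, even with added noise.
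\item We construct a constant-degree attack that succeeds when $d\le B\le d^{-\delta}\sqrt p$, provided that $p\asymp d^k$ and the activation has a nonzero Hermite coefficient of order $k\ge3$. For ReLU, the two bounds are within a factor $d^{1/2+o(1)}$ at every polynomial width above $d^2$.
\end{itemize}

We know of no earlier average-case computational lower bound for gradient inversion. The bound is unconditional, but it concerns polynomial estimators and does not rule out all polynomial-time algorithms. In particular, lattice methods can beat low-degree bounds on some noiseless problems~\cite{Zadik}. For this reason, we show that the gap persists under noise. Table~\ref{tab} collects the main symbols.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab}
\begin{tabular}{|c|l|}\hline
$B$, $p$ & batch size, number of gradient entries\\\hline
$d$, $m$ & input dimension, network width\\\hline
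$g(z)$, $Y$ & per-sample gradient, aggregated gradient\\\hline
$\mu$, $\nu$ & law of an ordinary sample, law of the target\\\hline
$D$, $h$ & degree of the attack, bits of side information\\\hline
$\|\cdot\|$, $\|\cdot\|_q$ & Euclidean or operator norm, $L^q$ norm\\\hline
$\He_k$ & monic Hermite polynomial for $\mathcal N(0,1)$\\\hline
\end{tabular}
\end{table}

\section{System Setting}
Fix a model and its parameters, and let $g(z)\in\R^p$ be the gradient of the loss on a sample $z$. The server observes
\begin{equation}
Y\triangleq\sum_{n=1}^B g(z_n).
\end{equation}
The samples are independent, and $z_2,\dots,z_B$ have law $\mu$. The target $z_1$ has law $\nu$, which represents $\mu$ conditioned on what the server already knows about it. Some such knowledge is needed, since for $\nu=\mu$ no estimator can tell which sample is the target.

\begin{Prob}[Attribute Inference]\label{prob:attr}
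Given a function $\phi$ with $\E_\nu\phi=0$ and $\E_\nu\phi^2=1$, estimate $\phi(z_1)$ by a polynomial $f(Y)$ of degree at most $D$. The best achievable advantage is
\begin{equation}
\Adv_D(\phi)\triangleq1-\inf_{\deg f\le D}\E\big(f(Y)-\phi(z_1)\big)^2
=\sup_{\deg f\le D}\frac{\big(\E[f(Y)\phi(z_1)]\big)^2}{\Var f(Y)},
\end{equation}
with $0/0=0$. The coefficients of $f$ may depend arbitrarily on $g$, $\mu$, $\nu$, and $\phi$.
\end{Prob}

Our main example is the two-layer network $F(x)=\sum_{j=1}^m a_j\sigma(w_j^Tx)$ with known $a_j\ne0$. For $z=(x,y)$, let the residual $r(z)$ be the derivative of the loss with respect to $F(x)$. After dividing out the factors $a_j$, we have
\begin{equation}\label{eq:g}
g(z)=r(z)\big(\sigma(w_j^Tx),\ \sigma'(w_j^Tx)\,x\big)_{j=1}^m,\qquad p=m(d+1).
\end{equation}

\begin{Asump}[Activation and Data]\label{as:data}
1) $\sigma$ is 1-Lipschitz and not affine; 2) under $\mu$, $x\sim\mathcal N(0,I_d)$; 3) $|r|\le1$ and $\Var_\mu(r\mid x)\ge c_0>0$.
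\end{Asump}

Other Lipschitz constants only rescale \eqref{eq:g}. For the logistic loss, the two possible residuals at $x$ differ by exactly one. Hence, the third condition holds at all weights if $\Pr(y=1\mid x)\Pr(y=-1\mid x)\ge c_0$.

For networks, we let $d\to\infty$ with $m\le d^K$. The activation, $c_0$, $K$, and the exponents $\delta,\gamma\in(0,1)$ are fixed. Constants $C$ depend only on fixed quantities and may change from line to line.

\begin{Prob}[Reconstruction]\label{prob:rec}
Let $h=\lceil d^\gamma\rceil$. The server knows the signs $b\in\{\pm1\}^h$ of the first $h$ coordinates of $x_1$, so $\nu=\mu(\cdot\mid b)\le2^h\mu$. It must estimate the other coordinates. The optimal error is
\begin{equation}
\Err_D\triangleq\frac1{d-h}\sum_{i>h}\ \inf_{\deg f\le D}\E\big(f(Y)-x_{1,i}\big)^2 .
\end{equation}
Define $\Err_\infty$ in the same way with arbitrary measurable $f$. Both depend on the weights and on $b$. Ignoring $Y$ gives error one.
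\end{Prob}

\section{Limits of Low-Degree Attacks}
This section bounds the advantage for general models and then specializes the bound to two-layer networks.

\subsection{Security Analysis for General Models}
We require that no linear form of the gradient be concentrated on rare samples.

\begin{Asump}[Moment Condition]\label{as:mom}
$\E_\mu\|g\|^2<\infty$, and there is $\Lambda\ge1$ such that every $\varphi=\ip{u}{g-\E_\mu g}$, $u\in\R^p$, satisfies
\[
\max\big\{\|\varphi\|_{L^{2D}(\mu)},\ \|\varphi\|_{L^{2D}(\nu)}\big\}\le\Lambda\|\varphi\|_{L^2(\mu)}.
\]
\end{Asump}

\begin{Thm}[Square-Root Law]\label{thm:gen}
Suppose that Assumption~\ref{as:mom} holds for an integer $D\ge1$ and that
\[
\varepsilon\triangleq2^{12}D^3\Lambda^6\frac{\sqrt p}{B}\le1.
\]
Then every orthonormal family $\{\phi_i\}$ of centered functions in $L^2(\nu)$ satisfies $\big(\sum_i\Adv_D(\phi_i)^2\big)^{1/2}\le\varepsilon$. In particular, $\Adv_D(\phi)\le\varepsilon$ for every attribute $\phi$.
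\end{Thm}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{Rem}[Sharpness and Scope]
For $\nu=\mu$ and a nonsingular covariance, each of the $p$ whitened coordinates of $g$ has $\Adv_1=1/B$. Thus, the factor $\sqrt p/B$ cannot be improved. The moment condition separates ordinary weights from those used in active attacks~\cite{Fowl}, which create linear forms supported on a $1/B$ fraction of the samples and make $\Lambda$ polynomial in $B$. It also excludes a server that already knows the whole target and only tests membership~\cite{Dwork}.
\end{Rem}

\begin{Rem}[Added Noise]\label{rem:noise}
Theorem~\ref{thm:gen} remains true if the server observes $Y+\zeta$ for independent Gaussian noise $\zeta$. Indeed, replacing $f$ by $\E_\zeta f(\cdot+\zeta)$ preserves the covariance with $\phi(z_1)$ and increases neither the degree nor the variance.
\end{Rem}

\subsection{Security Analysis for Two-Layer Networks}
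Write $\hat u\triangleq u/\|u\|$. The weights need not be random for the lower bound.

\begin{Asump}[Incoherent Weights]\label{as:w}
$\frac12\le\|w_j\|\le2$ and $|\ip{\hat w_i}{\hat w_j}|\le d^{-1/3}$ for all $i\ne j$.
\end{Asump}

\begin{Lem}[Hypercontractivity of Network Gradients]\label{lem:hyp}
Suppose that Assumptions~\ref{as:data} and~\ref{as:w} hold, and fix $\eta\in(0,1/12]$. For large $d$, every even $q\le d^{1/7}$ and every $\varphi$ in the span of the functions $\sigma(w_j^Tx)$ and $\sigma'(w_j^Tx)x_i$ satisfy
$\|\varphi\|_q\le Cq^Cd^{\eta}\|\varphi\|_2$.
\end{Lem}

\begin{Thm}[Hardness for Two-Layer Networks]\label{thm:net}
Suppose that Assumptions~\ref{as:data} and~\ref{as:w} hold and $B\ge d^\delta\sqrt p$. There is a constant $\gamma_0>0$ such that, for large $d$, all $D,h\le\lceil d^{\gamma_0}\rceil$, all $\nu\le2^h\mu$, and all attributes $\phi$,
\[
\Adv_D(\phi)\le d^{-\delta/2}.
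\]
In particular, $\Err_D\ge1-d^{-\delta/2}$ in Problem~\ref{prob:rec} for every $\gamma\le\gamma_0$ and every $b$.
\end{Thm}
\begin{IEEEproof}See Appendix B for both statements.\end{IEEEproof}

\section{Reconstruction Attacks}
This section shows that the target is recoverable in much of the range covered by Theorem~\ref{thm:net}, and that the threshold $\sqrt p$ can be reached from below. Both results concern the following model.

\begin{Asump}[Random Model]\label{as:rand}
Assumption~\ref{as:data} holds, the $w_j$ are i.i.d.\ $\mathcal N(0,I_d/d)$ and independent of the samples, and $r$ is a uniform sign independent of $x$ and of the weights.\footnote{Up to a constant factor, this is the gradient of the logistic or squared loss with random balanced labels at the symmetric initialization of~\cite{Chizat}. There, each neuron has a twin with the opposite output weight, so $F\equiv0$ and the twins only duplicate entries of $g$ up to sign.}
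\end{Asump}

In this model, Assumption~\ref{as:w} holds with probability $1-o(1)$. Let $Z\sim\mathcal N(0,1)$ and $r_n=r(z_n)$, and put
\[
\sigma_k\triangleq\E[\sigma'(Z)\He_{k-1}(Z)],\qquad \tilde w_j\triangleq\sqrt d\,w_j,\qquad Y_j\triangleq\sum_{n=1}^Br_n\sigma'(w_j^Tx_n)x_n .
\]
Since $\sigma'$ is bounded and not constant, it is not a polynomial. Hence, $\sigma_k\ne0$ for infinitely many $k$. For such $k$, define $\lambda(x)\triangleq\sigma_k^{-1}\E[\sigma'(Z\|x\|/\sqrt d)\He_{k-1}(Z)]$. This is a bounded smooth function of $\|x\|/\sqrt d>0$, equal to one at $\|x\|=\sqrt d$. Conditioning on $\tilde w_j^T\hat x$ gives the standard identities
\begin{align}
\E_{w_j}\big[\sigma'(w_j^Tx)\He_{k-1}(\tilde w_j^Tu)\big]&=\sigma_k\lambda(x)\ip{\hat x}{u}^{k-1},&&\|u\|=1,\label{eq:herm1}\\
\E_{w_j}\Big[\sigma'(w_j^Tx)\prod_{i\in I}\tilde w_{j,i}\Big]&=\sigma_k\lambda(x)\prod_{i\in I}\hat x_i,&&|I|=k-1.\label{eq:herm2}
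\end{align}

\subsection{Reconstruction by Exhaustive Search}
\subsubsection{Algorithm Description}
Fix $k\ge12(K+1)$ with $\sigma_k\ne0$. For a unit vector $u$ and $j\le m/2$, define
\begin{equation}\label{eq:xi}
\xi_j(u)\triangleq\frac{\He_{k-1}(\tilde w_{2j}^Tu)\,\ip{Y_{2j}-Y_{2j-1}}{u}}{\sigma_k\sqrt d}.
\end{equation}
The mean of this score is close to $\pm1$ only when $u$ is nearly parallel to a sample. Algorithm~\ref{alg:search} estimates the mean by a median of means~\cite{LM} at every point of a net.

\begin{algorithm}[h]
\caption{Exhaustive Search for Problem~\ref{prob:rec}}\label{alg:search}
\begin{algorithmic}[1]
\STATE Take an ordered $1/d$-net of the unit sphere with at most $(3d)^d$ points, and rotate it uniformly at random.
\STATE Split the indices $j\le m/2$ into $\lceil20d\log d\rceil$ groups of equal size, discarding the remainder.
\STATE For each net point $u$, let $\hat S(u)$ be the median of the group means of $\xi_j(u)$. Accept $u$ if $|\hat S(u)|\ge1-1/\log d$.
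\STATE Greedily select a maximal 1-separated list of accepted points.
\STATE \textbf{Output}: $\sqrt d\,u$ for the listed $u$ that maximizes $\sum_{i\le h}b_iu_i$, or zero if the list is empty.
\end{algorithmic}
\end{algorithm}

\subsubsection{Recovery Analysis}
The search succeeds almost up to the counting limit.

\begin{Thm}[Recovery by Algorithm~\ref{alg:search}]\label{thm:search}
Suppose that Assumption~\ref{as:rand} holds and $d\le B\le d^{-\delta}m$. Then $\E\Err_\infty\to0$ for every $\gamma\in(0,1)$. This remains true if i.i.d.\ Gaussian noise of variance at most $B$ is added to the entries of $Y$.
\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\subsection{Reconstruction by a Constant-Degree Polynomial}
\subsubsection{Algorithm Description}
Fix $k\ge3$ with $\sigma_k\ne0$. As in the upper bound of~\cite{Wein}, we contract order-$k$ tensors along a well-connected graph. Every vertex has $k$ \emph{legs}. An edge joins legs of two distinct vertices, and an unused leg is \emph{free}.

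\begin{Lem}[Contraction Graph]\label{lem:graph}
For every $L_0$, there is such a graph with an even number $s$ of vertices and at least $L_0$ free legs, in which every partition of the vertices into $t$ nonempty parts cuts at least $\frac{k-\delta}2(t-1)$ edges.
\end{Lem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Take $L_0=\lceil k/(2\gamma)\rceil+1$. Call one free leg the \emph{output leg} and the others \emph{hint legs}. To estimate coordinate $o>h$, assign pairwise disjoint coordinate sets $I_e$ to the edges and free legs:
\begin{itemize}
\item the output leg receives $\{o\}$;
\item each hint leg receives $\lfloor h/(ks)\rfloor$ coordinates from $\{1,\dots,h\}$;
\item each edge receives $\lfloor d/(ks)\rfloor$ other coordinates, shared by its two legs.
\end{itemize}
Assign disjoint sets $\mathcal J_a$ of $m'=\lfloor m/s\rfloor$ neurons to the vertices. For a vertex $a$ with legs $e_1,\dots,e_k$, define the linear map
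\begin{equation}\label{eq:Ta}
T_a(Y)\triangleq\frac{d^{(k-1)/2}}{\sigma_km'}\sum_{j\in\mathcal J_a}Y_j[I_{e_1}]\otimes\tilde w_j[I_{e_2}]\otimes\cdots\otimes\tilde w_j[I_{e_k}],
\end{equation}
where $u[I]$ is the restriction of $u$ to $I$.

Finally, define $(\mathcal E_\mu f)(a)\triangleq\E_{z\sim\mu}f(a+g(z))$. Since $I-\mathcal E_\mu$ lowers the degree of a polynomial,
\begin{equation}\label{eq:inv}
\mathcal E_\mu^{-1}=\sum_{j=0}^s(I-\mathcal E_\mu)^j\quad\text{on polynomials of degree at most }s.
\end{equation}
Algorithm~\ref{alg:poly} uses this inverse to remove the bias caused by the other samples. Its output has constant degree. It can therefore be evaluated in polynomial time, given the moments of $g$ up to order $s$.

\begin{algorithm}[h]
\caption{Constant-Degree Attack for Coordinate $o$ in Problem~\ref{prob:rec}}\label{alg:poly}
\begin{algorithmic}[1]
\STATE Form the product $\bigotimes_aT_a(Y)$.
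\STATE Contract the two legs of each edge $e$, and divide by $|I_e|$.
\STATE Contract each hint leg $e$ with $\sqrt{\pi/2}\,b[I_e]/|I_e|$. Call the resulting degree-$s$ polynomial $H(Y)$.
\STATE \textbf{Output}: $f(Y)$, where $f=\mathcal E_\mu^{-(B-1)}H$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Recovery Analysis}
Two conditions are needed. One controls the interference between samples, and the other controls the error due to finite width.

\begin{Thm}[Recovery by Algorithm~\ref{alg:poly}]\label{thm:poly}
Suppose that Assumption~\ref{as:rand} holds, $k\ge3$, $\sigma_k\ne0$, and
\begin{equation}\label{eq:cond}
d\le B\le d^{-\delta}\min\{d^{k/2},\ m\,d^{1-k/2}\}.
\end{equation}
Then, for every $\gamma\in(0,1)$, there is a constant $s=s(k,\delta,\gamma)$ with $\E\Err_s\to0$.
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\section{Application Examples}
\subsection{ReLU and Tanh Networks}
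For $m=d^{k-1}$, both terms in \eqref{eq:cond} are of order $\sqrt p$. Theorems~\ref{thm:net}--\ref{thm:poly} then give the following.

\begin{Cor}[Exact Threshold Exponent]\label{cor}
Suppose that Assumption~\ref{as:rand} holds, $k\ge3$, $\sigma_k\ne0$, $m=d^{k-1}$, and $B=\lceil d^\alpha\rceil$. For every sufficiently small $\gamma>0$, the following limits hold in probability.
i) If $1\le\alpha<k/2$, then $\Err_D\to0$ for some constant $D$.
ii) If $k/2<\alpha<k-1$, then $\Err_D\to1$ for $D=\lceil d^\gamma\rceil$, whereas $\Err_\infty\to0$.
\end{Cor}

By Remark~\ref{rem:noise} and Theorem~\ref{thm:search}, the second statement also holds with noise of variance up to $B$ per entry.

For tanh, $\sigma_3<0$, because $\sigma'(Z)$ decreases and $\He_2(Z)$ increases in $|Z|$. At width $d^2$, the low-degree threshold is thus $B=d^{3/2}$, while recovery is possible almost up to $B=d^2$.

For ReLU, $\sigma_k=\He_{k-2}(0)/\sqrt{2\pi}\ne0$ for every even $k$, so Corollary~\ref{cor} applies at widths $d^3,d^5,\dots$. At any other polynomial width $m\ge d^2$, choose an even $k\ge4$ within distance one of $\log_d(md)$. Then constant degree suffices for $d\le B\le d^{-\delta}\sqrt m$, and low degree fails for $B\ge d^\delta\sqrt{m(d+1)}$. We do not determine the threshold inside this window.

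\subsection{Polynomial Models}
Suppose that the output of a model of any architecture is a polynomial of degree at most $k$ in $x$, and that the last two conditions of Assumption~\ref{as:data} hold. Let $\nu\le2^h\mu$. By \eqref{eq:hc} and \eqref{eq:transfer} in Appendix B, Assumption~\ref{as:mom} holds with $\Lambda=4c_0^{-1/2}\max\{2D,h\}^{k/2}$. Theorem~\ref{thm:gen} therefore applies at all weights, including those chosen by a malicious server. The choice $g(z)=r\,x^{\otimes k}$ recovers the exponent $k/2$ of~\cite{Wein}, with the target singled out by side information instead of by a larger coefficient.

\subsection{Learning a Wide Teacher Network}
Exchange the roles of samples and neurons. The $m$ entries $\sum_nr_n\sigma(w_j^Tx_n)$ of $Y$ are the labels that a random teacher with neurons $x_1,\dots,x_B$ assigns to inputs $w_1,\dots,w_m$. The proof of Theorem~\ref{thm:net} applies to these entries with $p=m$. Hence, low-degree estimators cannot complete a partly known neuron from $m\le d^{-2\delta}B^2$ noiseless examples, although the teacher has only $O(Bd)$ parameters.

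\section{Conclusions}
We showed that aggregating somewhat more than $\sqrt p$ samples defeats low-degree gradient inversion for every model with hypercontractive gradients, including two-layer networks with incoherent weights. At random initialization, the target remains recoverable almost up to $p/d$ samples, and the threshold $\sqrt p$ is attained at infinitely many width scalings. Two problems remain open. One is the exact threshold between these scalings. The other is whether deep networks with non-polynomial activations satisfy the moment condition.

\section*{Appendix A: Proof of Theorem~\ref{thm:gen}}
By Assumption~\ref{as:mom}, a linear form of $g-\E_\mu g$ that vanishes $\mu$-almost surely also vanishes $\nu$-almost surely. Affine changes of variables preserve degrees. We may thus replace $g(z)$ by a vector $v(z)\in\R^{p'}$, $p'\le p$, with mean zero and identity covariance under $\mu$. Call a random vector $a$ \emph{$\ell$-regular} if $\|\ip ua\|_{2D}\le\ell\|u\|$ for all $u$. Then $v(z)$ is $\Lambda$-regular under both $\mu$ and $\nu$.

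Let $N=B-1$, and let $v,v_1,\dots,v_N$ be i.i.d.\ with the law of $v(z)$ under $\mu$. We can write $Y=v(z_1)+S$ with $S=v_1+\dots+v_N$. Since $\varepsilon\le1$, we have $N\ge\max\{D,B/2\}$. For $\deg f\le D$ and $0\le s\le D$, put
\[
P_s(f)\triangleq\E[f(S)\,v_1\otimes\cdots\otimes v_s].
\]
The products $\prod_{n\in J}v_{n,i_n}$ over nonempty sets $J$ are centered and orthonormal. Exchangeability and Bessel's inequality give
\begin{equation}\label{eq:bessel}
\sum_{s=1}^D\binom Ns\|P_s(f)\|^2\le\Var f(S).
\end{equation}

Define linear maps $A_s:\R^{p'}\to(\R^{p'})^{\otimes s}$ and tensor-valued polynomials $R_s$ by $A_1=I$, $R_1=0$, and, for $2\le s\le D$,
\begin{align}
R_s(a)&=\sum_{j=2}^s\frac1{j!}\sum_{\substack{s_1+\dots+s_j=s\\ s_i\ge1}}A_{s_1}a\otimes\cdots\otimes A_{s_j}a,\label{eq:R}\\
A_sa&=a\otimes\E R_{s-1}(v)-\E[\ip av R_s(v)].\label{eq:A}
\end{align}
Let $Q_0=1$ and $Q_s(a)=A_sa+R_s(a)$. The polynomial $Q_s$ has degree at most $s$. We need two lemmas.

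\begin{Lem}\label{lem:shift}
For $\deg f\le D$ and $a\in\R^{p'}$, we have $\E f(S+a)=\sum_{s=0}^D\ip{Q_s(a)}{P_s(f)}$.
\end{Lem}
\begin{IEEEproof}
We use formal power series modulo terms of degree above $D$. Only moments of order at most $D+1\le2D$ occur. Define a series $\theta(\xi)$ by $\ip{\theta(\xi)}a=\sum_{s\ge1}\ip{A_sa}{\xi^{\otimes s}}$. By \eqref{eq:R},
\begin{equation}\label{eq:gen}
e^{\ip{\theta(\xi)}a}=\sum_{s\ge0}\ip{Q_s(a)}{\xi^{\otimes s}}.
\end{equation}
Equation \eqref{eq:A} states, degree by degree, that $\theta=\theta(\xi)$ solves
\begin{equation}\label{eq:fix}
\theta=\xi+\sum_{j\ge2}\frac1{j!}\E\big[(\xi-v)\ip\theta v^j\big].
\end{equation}
Since $\E v=0$ and $\E vv^T=I$, this equation is equivalent to $\E[(v-\xi)e^{\ip\theta v}]=0$.

Let $M(t)=\E e^{\ip tv}$ and $\xi(t)=\E[ve^{\ip tv}]/M(t)$. The series $\xi(t)$ has no constant term. For $\xi=\xi(t)$, both $t$ and $\theta(\xi(t))$ solve \eqref{eq:fix}. A solution without constant term is unique, because \eqref{eq:fix} determines each homogeneous part from the lower ones. Hence, $\theta(\xi(t))=t$.

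For $f_t=e^{\ip t\cdot}$, independence gives $P_s(f_t)=M(t)^N\xi(t)^{\otimes s}$. By \eqref{eq:gen},
\[
\sum_s\ip{Q_s(a)}{P_s(f_t)}=M(t)^Ne^{\ip ta}=\E f_t(S+a).
\]
Comparing coefficients in $t$ proves the claim for every monomial of degree at most $D$.
\end{IEEEproof}

For an operator $A$, let $\|A\|_{S_4}=\|A^*A\|_F^{1/2}$ be its Schatten 4-norm. For a square-integrable random tensor $X$, let $[X]$ be the Schatten 4-norm of the operator $\phi\mapsto\E[\phi X]$ on $L^2$. If $X'$ is an independent copy of $X$, then
\begin{equation}\label{eq:norm}
[X]^2=\|\ip X{X'}\|_2.
\end{equation}
The quantity $[\cdot]$ is a norm. Restricting an operator to a subspace does not increase its Schatten norm. Hence, conditional expectation does not increase $[\cdot]$, we have $\|\E X\|\le[X]$, and the map $a\mapsto\E[\ip avX]$ has Schatten 4-norm at most $[X]$.

\begin{Lem}\label{lem:size}
If $a$ is $\ell$-regular with $\ell\ge1$, then $[Q_s(a)]\le\frac12(8\ell\Lambda^2p^{1/4})^s$ for $1\le s\le D$.
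\end{Lem}
\begin{IEEEproof}
Let $a'$ be an independent copy of $a$, and let $U$ be a matrix with rows $U_i$. Conditioning on $a'$ and applying Minkowski's inequality gives
\[
\|a^TUa'\|_{2D}^2\le\ell^2\Big\|\sum_i\ip{U_i}{a'}^2\Big\|_D\le\ell^4\|U\|_F^2 .
\]
Put $\alpha_s=\|A_s\|_{S_4}$. For $X=A_{s_1}a\otimes\cdots\otimes A_{s_j}a$ with $j\le D$, we have $\ip X{X'}=\prod_ia^TA_{s_i}^*A_{s_i}a'$. H\"older's inequality and \eqref{eq:norm} yield
\begin{equation}\label{eq:prod}
[A_{s_1}a\otimes\cdots\otimes A_{s_j}a]\le\ell^j\alpha_{s_1}\cdots\alpha_{s_j}.
\end{equation}

Let $\kappa=p^{1/4}$. Then $\alpha_1\le\kappa$, and \eqref{eq:A} gives $\alpha_s\le\kappa[R_{s-1}(v)]+[R_s(v)]$. Put $\varrho=1/(8\Lambda^2\kappa)$ and $\Sigma_s=\sum_{i\le s}\alpha_i\varrho^i$, with $\Sigma_0=0$. We show by induction that $\Sigma_s\le1/(4\Lambda^2)$. By \eqref{eq:R}, by \eqref{eq:prod} for $a=v$, and by $e^y-1-y\le y^2$ on $[0,1]$,
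\[
\Sigma_s\le\kappa\varrho+(1+\kappa\varrho)\big(e^{\Lambda\Sigma_{s-1}}-1-\Lambda\Sigma_{s-1}\big)\le\frac1{8\Lambda^2}+2\Lambda^2\Sigma_{s-1}^2\le\frac1{4\Lambda^2}.
\]
Applying \eqref{eq:prod} once more, we obtain $[Q_s(a)]\varrho^s\le\ell^s(e^{\Sigma_s}-1)\le\ell^s/2$.
\end{IEEEproof}

We now prove the theorem. Define $(\mathcal Ef)(a)=\E_{z\sim\nu}f(a+v(z))$. Given $f$ with $\deg f\le D$, put $\bar f=\mathcal Ef$ and $G(a)=\E f(S+a)$. Since $\bar f(S)=\E[f(Y)\mid S]$, we have $\Var\bar f(S)\le\Var f(Y)$. By Lemma~\ref{lem:shift},
\[
(\mathcal EG)(a)=\E\bar f(S+a)=\sum_s\ip{Q_s(a)}{P_s(\bar f)}.
\]
The operator $\mathcal E$ is invertible on polynomials, as in \eqref{eq:inv}. Therefore,
\[
\E[f(Y)\mid z_1]=G(v(z_1))=\sum_{s=0}^D\ip{X_s}{P_s(\bar f)},\qquad X_s\triangleq(\mathcal E^{-1}Q_s)(v(z_1)).
\]
Multiply by $\phi(z_1)$ and take expectations. The term $s=0$ vanishes. The Cauchy--Schwarz inequality and \eqref{eq:bessel} for $\bar f$ give
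\[
\Adv_D(\phi)\le\sum_{s=1}^D\binom Ns^{-1}\|\E[\phi X_s]\|^2 .
\]
The numbers $\|\E[\phi_iX_s]\|^2$ are the coefficients of the kernel $\ip{X_s}{X_s'}$ on the orthonormal functions $\phi_i\otimes\phi_i$. By Bessel's inequality, \eqref{eq:norm}, and the triangle inequality in $\ell^2$,
\begin{equation}\label{eq:final}
\Big(\sum_i\Adv_D(\phi_i)^2\Big)^{1/2}\le\sum_{s=1}^D\binom Ns^{-1}[X_s]^2 .
\end{equation}

It remains to bound $[X_s]$. The polynomial $\mathcal E^{-1}Q_s=\sum_{j\le s}(I-\mathcal E)^jQ_s$ is a combination of $\mathcal E^nQ_s$, $0\le n\le s$, with coefficients of total absolute value at most $2^{s+1}$. Moreover, $(\mathcal E^nQ_s)(v(z_1))=\E[Q_s(a)\mid z_1]$, where $a$ is the sum of $v(z_1)$ and $n$ independent copies of it. This vector is $(s+1)\Lambda$-regular. Lemma~\ref{lem:size} and $s+1\le2s$ give
\[
[X_s]\le(32s\Lambda^3p^{1/4})^s.
\]
Since $\binom Ns\ge(B/(2s))^s$, the $s$-th term of \eqref{eq:final} is at most $(\varepsilon/2)^s$. These terms sum to at most $\varepsilon$.

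\section*{Appendix B: Proofs of Lemma~\ref{lem:hyp} and Theorem~\ref{thm:net}}
We use Gaussian hypercontractivity~\cite[Ch.~5]{Janson}: a polynomial $P$ of degree at most $k$ in Gaussian variables satisfies
\begin{equation}\label{eq:hc}
\|P\|_q\le(q-1)^{k/2}\|P\|_2,\qquad q\ge2.
\end{equation}
The split into low and high Hermite degrees below is familiar from random feature models~\cite{MMM}. The moment bound \eqref{eq:tuple} is of the type introduced by Taqqu~\cite{Taqqu}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hyp}]
Let $\rho=d^{-\eta}$ and $k=\lceil K/(2\eta)\rceil+2$, so that $\rho^{k-2}\sqrt m\le1$. Put $t_j=\hat w_j^Tx$. We can write
\[
\varphi=\sum_j\big(\omega_j(\|w_j\|t_j)+\sigma'(\|w_j\|t_j)\ip{u_j}x\big),
\]
where $u_j\perp w_j$ and $\omega_j$ lies in the span of $\sigma(t)$ and $t\sigma'(t)$. Let $\psi_j$ be the projection of the $j$-th summand onto Hermite degrees above $k$, and let $\psi=\sum_j\psi_j$. Then
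\[
\psi_j=\alpha_j(t_j)+\beta_j(t_j)\ip{e_j}x,\qquad n_j^2\triangleq\|\psi_j\|_2^2=\|\alpha_j\|_2^2+\|\beta_j\|_2^2,
\]
where $e_j\perp w_j$ is a unit vector and $\alpha_j,\beta_j$ are orthogonal to all polynomials of degree below $k$.

First, we show that, for almost every $t$,
\begin{equation}\label{eq:growth}
|\alpha_j(t)|+|\beta_j(t)|\le Cn_j(1+|t|)^k .
\end{equation}
In the span of $\sigma(t)$ and $t\sigma'(t)$, fix a complement of the polynomials of degree at most $k$ that it contains. Let $\omega$ range over the unit sphere of this complement, and let $c\in[\frac12,2]$. The projection of $\omega(c\,\cdot)$ onto degrees above $k$ is pointwise at most $C(1+|t|)^k$. Its $L^2$ norm is continuous in $(\omega,c)$, and it is positive because dilations preserve polynomial degree. By compactness, the norm is bounded below. This proves the bound for $\alpha_j$, which is zero if the complement is trivial. The same argument with $\sigma'$ and $k-1$ proves it for $\beta_j$.

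Next, we show that if exactly $\ell$ values occur only once in a tuple $(j_1,\dots,j_q)$, then
\begin{equation}\label{eq:tuple}
\Big|\E\prod_{i=1}^q\psi_{j_i}\Big|\le2\rho^{k\ell-q}\prod_{i=1}^qCq^Cn_{j_i}.
\end{equation}
Let $J$ be the set of values in the tuple. The vector $t=(t_j)_{j\in J}$ has law $\mathcal N(0,I+E)$, where $\|E\|_F\le qd^{-1/3}\le\rho^2/2$ for large $d$. By Gaussian regression, $\ip{e_j}x=\ip{c_j}t+\zeta_j$, where $\zeta$ is Gaussian and independent of $t$, $\|c_j\|\le2$, and $\Var\zeta_j\le1$. Define
\[
G(t)=\E_\zeta\prod_{i=1}^q\big(\alpha_{j_i}(t_{j_i})+\beta_{j_i}(t_{j_i})(\ip{c_{j_i}}t+\zeta_{j_i})\big).
\]
Regard $G$ as an element of $L^2(\mathcal N(0,I))$. By \eqref{eq:growth} and H\"older's inequality, $\|G\|_2\le\prod_iCq^Cn_{j_i}$.

Each term in the expansion of $G$ is the product of a polynomial of degree at most $q$, one factor $\alpha_j(t_j)$ or $\beta_j(t_j)$ for each singly occurring $j$, and a function of the other coordinates. A monomial of degree below $k\ell$ has degree below $k$ in some singly occurring coordinate. Hence, $G$ is orthogonal to all polynomials of degree below $k\ell-q$.

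Let $L_E$ be the density of $\mathcal N(0,I+E)$ with respect to $\mathcal N(0,I)$. Let $U_\rho$ be the Ornstein--Uhlenbeck operator, which multiplies Hermite degree $i$ by $\rho^i$. Then $L_E=U_\rho L_{E/\rho^2}$ and
\[
\|L_{E/\rho^2}\|_2^2=\det(I-E^2/\rho^4)^{-1/2}\le(3/4)^{-1/2}.
\]
Thus, $|\ip G{L_E}|=|\ip{U_\rho G}{L_{E/\rho^2}}|\le2\rho^{k\ell-q}\|G\|_2$, which is \eqref{eq:tuple}.

Finally, we sum \eqref{eq:tuple} over all tuples, grouped by the partition of $\{1,\dots,q\}$ that they induce. There are at most $q^q$ partitions. Write $n=(n_j)_j$. A singleton block contributes at most $\rho^k\sum_jn_j\le\|n\|$. A block of size $i\ge2$ contributes at most $\sum_jn_j^i\le\|n\|^i$. Therefore, $\|\psi\|_q\le Cq^C\rho^{-1}\|n\|$.

The case $q=2$ of \eqref{eq:tuple} gives
\[
\sum_{i\ne j}|\E\psi_i\psi_j|\le C\rho^{2k-2}m\|n\|^2\le C\rho^2\|n\|^2.
\]
For large $d$, it follows that $\|n\|^2\le2\|\psi\|_2^2\le2\|\varphi\|_2^2$. Applying \eqref{eq:hc} to $\varphi-\psi$ finishes the proof.
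\end{IEEEproof}

We turn to Theorem~\ref{thm:net}. Every linear form of $g$ equals $r\varphi$ for some $\varphi$ as in Lemma~\ref{lem:hyp}. Let $\chi=r\varphi-\E_\mu[r\varphi]$. For $q\ge\max\{2D,h\}$,
\begin{equation}\label{eq:transfer}
\|\chi\|_{L^2(\mu)}^2\ge\E[\Var(r\mid x)\varphi^2]\ge c_0\|\varphi\|_2^2,\qquad
\|\chi\|_{L^{2D}(\nu)}\le2^{h/q}\|\chi\|_{L^q(\mu)}\le4\|\varphi\|_q .
\end{equation}
The second bound also holds with $\mu$ in place of $\nu$. Take $\eta=\delta/24$ and $q=2\lceil d^{\gamma_0}\rceil$ with $\gamma_0<1/7$. Then Assumption~\ref{as:mom} holds with $\Lambda=Cq^Cd^\eta$, where $C$ does not depend on $\gamma_0$. Hence, $\varepsilon\le Cd^{C\gamma_0+\delta/4-\delta}$. This is at most $d^{-\delta/2}$ for small $\gamma_0$ and large $d$, and Theorem~\ref{thm:gen} gives the first claim. The second follows because each $x_{1,i}$ with $i>h$ is standard normal given $b$.

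\section*{Appendix C: Proof of Theorem~\ref{thm:search}}
Since $d\le B\le d^K$, standard Gaussian tail bounds show that, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\Big|\frac{\|x_n\|}{\sqrt d}-1\Big|\le d^{-1/3},\qquad|\ip{\hat x_n}{\hat x_{n'}}|\le d^{-1/3}\ \ (n\ne n'),\qquad\Big\|\sum_nx_nx_n^T\Big\|\le9B.
\end{equation}
We condition on such inputs. Given the samples, the variables $\xi_j(u)$ are i.i.d.\ over $j$.

First, we study their mean. Put $\rho_n=\ip{\hat x_n}u$. By \eqref{eq:herm1}, the mean is
\[
S(u)=\sum_nr_n\lambda(x_n)\frac{\|x_n\|}{\sqrt d}\rho_n^k=\sum_nr_n\big(1+O(d^{-1/3})\big)\rho_n^k .
\]
If $u$ is within $1/d$ of some $\pm\hat x_n$, the other terms total $O(Bd^{-k/3})$, so $|S(u)|\ge1-O(d^{-1/3})$. For general $u$, Gershgorin's theorem shows that the $\lceil d^{1/6}\rceil$ largest values of $\rho_n^2$ sum to at most $1+2d^{-1/6}$. Each remaining value is then at most $2d^{-1/6}$. Since $k\ge12(K+1)$,
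\begin{equation}\label{eq:sound}
|S(u)|\le\big(1+O(d^{-1/6})\big)\max_n|\rho_n|^{k-2}+O(1/d).
\end{equation}

Next, we bound the variance uniformly in $u$. Let $\chi_n(w)=\sigma'(w^Tx_n)-\E_w\sigma'(w^Tx_n)$, and let $c_{n,i}$ be its normalized Hermite coefficients in the variable $\tilde w^T\hat x_n$. Then
\[
\E_w\chi_n\chi_{n'}=\sum_{i\ge1}c_{n,i}c_{n',i}\ip{\hat x_n}{\hat x_{n'}}^i.
\]
This Gram matrix is the entrywise product of $(\ip{\hat x_n}{\hat x_{n'}})_{n,n'}$ and a positive semidefinite matrix with diagonal at most one. By Schur's inequality and \eqref{eq:good}, its norm is $O(B/d)$.

For fixed $d_1\times d_2$ matrices $M_n$ and independent uniform signs $r_n$, Tropp's inequality~\cite{Tropp} states that
\[
\Pr\Big(\Big\|\sum_nr_nM_n\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2V)},\qquad V=\max\Big\{\Big\|\sum_nM_nM_n^*\Big\|,\Big\|\sum_nM_n^*M_n\Big\|\Big\}.
\]
Apply it to the maps $M_nu=\ip{x_n}u\chi_n$, which take values in a space of dimension at most $B$. By the preceding bounds, $V=O(B)$. Hence, with probability $1-o(1)$ over the signs, $\Var_{w_j}\ip{Y_j}u\le CB\log d$ for all unit $u$.

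Split the second moment of \eqref{eq:xi} according to whether $|\tilde w_{2j}^Tu|\le\log d$. The tail contributes $o(1)$, because $\|Y_j\|\le2B\sqrt d$. We obtain
\[
\E\xi_j(u)^2\le C(B/d)\log^{2k}d .
\]
The optional noise leaves the mean unchanged and adds $O(B/d)$ to the second moment.

Each group has size of order $m/(d\log d)$. By Chebyshev's inequality, each group mean is within $d^{-\delta/3}$ of $S(u)$ with probability at least $3/4$ for large $d$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-(5/2)d\log d}$. A union bound shows that, with probability $1-o(1)$, $|\hat S-S|\le d^{-\delta/3}$ on the whole net. Then each $\pm\hat x_n$ has an accepted point within $1/d$. By \eqref{eq:sound}, every accepted point is within $o(1)$ of some $\pm\hat x_n$. The list therefore consists of exactly one point $u_{n,\pm}$ near each $\pm\hat x_n$.

Finally, we analyze the selection step. The joint law of the samples, weights, noise, and net is invariant under simultaneous rotations, and the list rotates with them. The event that \eqref{eq:good} holds and the list has the above form is also invariant. On this event, each error $\sqrt d\,u_{n,\pm}\mp x_n$ has norm $o(\sqrt d)$ and a uniformly distributed direction. With probability at least $1-2Be^{-\Omega(h)}$, the first $h$ coordinates of every error have norm $o(\sqrt h)$. Consequently,
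\[
\frac{\sqrt d}h\sum_{i\le h}b_i(u_{n,\pm})_i=\pm\frac1h\sum_{i\le h}b_ix_{n,i}+o(1).
\]
With probability $1-o(1)$, the right side is $\pm\sqrt{2/\pi}+o(1)$ for $n=1$ and $o(1)$ for all $n\ge2$. The algorithm then outputs $\sqrt d\,u_{1,+}$. Its output always has norm at most $\sqrt d$, so its mean squared error is $o(d)$. Averaging the output over the random net cannot increase this error.

\section*{Appendix D: Proofs of Lemma~\ref{lem:graph} and Theorem~\ref{thm:poly}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:graph}]
Let $L\ge\max\{2k,L_0\}$ be large and even. Let $\Gamma$ consist of $k-1$ cycles of length $L$, with vertices in the same position joined pairwise. This graph is $k$-regular.

We claim that at least $2k-2$ edges leave any set $U$ such that both $U$ and its complement have at least two vertices. If one cycle lies inside $U$ and another lies outside, at least $L$ edges leave $U$. Otherwise, after complementing if necessary, no cycle lies inside $U$. If $U$ meets $c$ cycles, at least $2c+|U|(k-1-c)\ge2k-2$ edges leave it. This proves the claim. In particular, at least $k$ edges leave every nonempty proper set, so a partition of $\Gamma$ into $t$ parts cuts at least $k(t-1)/2$ edges.

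Delete two adjacent vertices from $\Gamma$ to obtain a graph $\Gamma'$ with $2k-2$ free legs. Consider a partition of $\Gamma'$ into $t$ parts that cuts $c$ edges. The numbers of edges of $\Gamma$ leaving the parts sum to $2c+2k-2$. If some part has at least two vertices, the claim gives $2c\ge k(t-1)$. Otherwise, $t=L(k-1)-2$ and $2c=k(t-1)-(k-2)$. For large $L$, both cases give $c\ge\frac{k-\delta}2(t-1)$.

Now replace each vertex of $\Gamma$ by a copy of $\Gamma'$, using $k$ of its free legs for the edges of $\Gamma$. The result has an even number of vertices and $L(k-1)(k-2)\ge L_0$ free legs. Take a partition into $t$ parts, of which $t_i$ meet the $i$-th copy. Merging parts that meet a common copy gives a partition of $\Gamma$ into $t'\ge t-\sum_i(t_i-1)$ classes. The number of cut edges is at least
\[
\frac{k-\delta}2\Big(\sum_i(t_i-1)+t'-1\Big)\ge\frac{k-\delta}2(t-1).
\]
\end{IEEEproof}

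We now prove Theorem~\ref{thm:poly}. Expectations include the weights and $b$, so $x_1$ is standard normal. Let $z_{B+1},z_{B+2},\dots$ be further independent samples from $\mu$. For an assignment $\mathbf n=(n_a)_a$ of sample indices to the vertices, let $Z_{\mathbf n}$ be the contraction in Algorithm~\ref{alg:poly} applied to $\bigotimes_aT_a(g(z_{n_a}))$. Let $t(\mathbf n)$ be the number of distinct indices other than one in $\mathbf n$. Note that $Z_{\mathbf 1}=H(g(z_1))$.

First, we show that
\begin{equation}\label{eq:hoeff}
\E\big(f(Y)-Z_{\mathbf 1}\big)^2\le C\max_{\mathbf n:\,t(\mathbf n)\ge1}B^{t(\mathbf n)}\,\E Z_{\mathbf n}^2 .
\end{equation}
Let $\mathcal S_n$ shift the argument of a polynomial by $g(z_n)$. These operators commute with each other and with $\mathcal E_\mu$. Expanding $\prod_{n=2}^B\mathcal S_n\mathcal E_\mu^{-1}$ gives
\[
f(Y)=\sum_{J\subseteq\{2,\dots,B\}}F_J,\qquad F_J=\Big(\mathcal E_\mu^{-|J|}\prod_{n\in J}(\mathcal S_n-\mathcal E_\mu)H\Big)(g(z_1)).
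\]
Here, $F_\emptyset=Z_{\mathbf1}$, and $F_J=0$ for $|J|>s$. Given $z_1$ and the weights, $F_J$ has mean zero in each $z_n$ with $n\in J$. The terms are therefore orthogonal.

The term $F_J$ is an orthogonal projection of the same expression with $\mathcal S_n-I$ in place of $\mathcal S_n-\mathcal E_\mu$, obtained by centering in each $z_n$. By \eqref{eq:inv}, $\mathcal E_\mu^{-|J|}$ is a combination of $O(1)$ nonnegative powers of $\mathcal E_\mu$ with $O(1)$ coefficients. Each power averages over additional samples. By multilinearity, the modified expression is thus a bounded combination of conditional expectations of terms $Z_{\mathbf n}$ in which every index of $J$ occurs. Hence, $\E F_J^2\le C\max_{t(\mathbf n)\ge|J|}\E Z_{\mathbf n}^2$. There are at most $B^i$ sets $J$ of size $i$, and \eqref{eq:hoeff} follows.

Next, we separate the error due to finite width. Condition on the samples, and let $\bar\lambda(x)=\lambda(x)(\sqrt d/\|x\|)^{k-1}$. By \eqref{eq:herm2} and \eqref{eq:Ta},
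\[
T_a(g(z))=r\,x[I_{e_1}]\otimes\big(\bar\lambda(x)\,x[I_{e_2}]\otimes\cdots\otimes x[I_{e_k}]+N_a\big).
\]
The tensors $N_a$ are centered, and they are independent because the sets $\mathcal J_a$ are disjoint. Since $|\sigma'|\le1$ and the monomials in $\tilde w_j$ are orthonormal, $N_a$ has covariance at most $\tau^2I$, where $\tau^2=d^{k-1}/(\sigma_k^2m')$. Condition \eqref{eq:cond} gives
\begin{equation}\label{eq:budget}
\max\{B,\ B\tau^2\}\le Cd^{k/2-\delta}.
\end{equation}

Write $Z_{\mathbf n}=\sum_{\mathcal A}Z_{\mathbf n,\mathcal A}$, where $\mathcal A$ is the set of vertices at which $N_a$ is chosen. The term $Z_{\mathbf n,\mathcal A}$ is linear in $\bigotimes_{a\in\mathcal A}N_a$. Its second moment therefore does not decrease if each $N_a$ is replaced by $\tau$ times a tensor product of $k-1$ new standard Gaussian vectors. After this replacement, every leg carries one vector, and the contraction is a product of normalized inner products.

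Call an edge \emph{matched} if its two legs carry the same vector. Call a hint leg matched if it carries a part of $x_1$. For each fixed $q$, an unmatched edge contributes a factor with $L^q$ norm $O(d^{-1/2})$, and an unmatched hint leg contributes one with norm $O(h^{-1/2})$. Apart from $\tau$, all other factors, including $\bar\lambda$, have norm $O(1)$. If $i_1$ edges and $i_2$ hint legs are unmatched, H\"older's inequality gives
\begin{equation}\label{eq:count}
\E Z_{\mathbf n,\mathcal A}^2\le C\tau^{2|\mathcal A|}d^{-i_1}h^{-i_2}.
\end{equation}

We then apply Lemma~\ref{lem:graph}. Partition the vertices by their sample index. Call the part with index one the target part, which may be empty. Process the vertices of $\mathcal A$ in turn. Move each to a new non-target part of its own, unless it is already alone in a non-target part. Declare any edge or hint leg at a moved vertex unmatched. Only the first leg of a vertex in $\mathcal A$ can be matched. Each move thus adds one non-target part and unmatches at most one edge or hint leg.

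At the end, let $t'$ be the number of non-target parts, $c$ the number of cut edges, and $\ell$ the number of hint legs outside the target part. These $c$ edges and $\ell$ legs are exactly the unmatched ones, and every vertex of $\mathcal A$ forms a non-target part. Since $h\le d\le B$, \eqref{eq:budget} and \eqref{eq:count} yield
\[
B^{t(\mathbf n)}\E Z_{\mathbf n,\mathcal A}^2\le CB^{t'}\tau^{2|\mathcal A|}d^{-c}h^{-\ell}\le Cd^{\,t'(k/2-\delta)-c}\,h^{-\ell}.
\]
If the target part is nonempty, then $c\ge\frac{k-\delta}2t'$. If it is empty, then $c\ge\frac{k-\delta}2(t'-1)$ and $h^{-\ell}\le d^{-\gamma(L_0-1)}\le d^{-k/2}$. In both cases, the right side is at most $Cd^{-\delta t'/2}$.

The only term with $t'=0$ is $Z_{\mathbf1,\emptyset}$. Together with \eqref{eq:hoeff}, this proves
\[
\E\big(f(Y)-Z_{\mathbf1,\emptyset}\big)^2\le Cd^{-\delta/2}.
\]
Finally, $r_1^s=1$ because $s$ is even, so
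\[
Z_{\mathbf1,\emptyset}=x_{1,o}\,\bar\lambda(x_1)^s\prod_{\text{edges }e}\frac{\|x_1[I_e]\|^2}{|I_e|}\prod_{\text{hint legs }e}\frac{\sqrt{\pi/2}\sum_{i\in I_e}|x_{1,i}|}{|I_e|}.
\]
Every factor after $x_{1,o}$ tends to one in each fixed $L^q$. Hence, $\E(f(Y)-x_{1,o})^2\to0$ uniformly in $o$, which proves the theorem.

\begin{thebibliography}{99}
\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{Bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{Bhaskar} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, ``Noiseless database privacy,'' in \emph{Proc. ASIACRYPT}, 2011.
\bibitem{Zhu} L. Zhu, Z. Liu, and S. Han, ``Deep leakage from gradients,'' in \emph{Proc. NeurIPS}, 2019.
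\bibitem{Geiping} J. Geiping, H. Bauermeister, H. Dr\"oge, and M. Moeller, ``Inverting gradients -- how easy is it to break privacy in federated learning?'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Fowl} L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein, ``Robbing the Fed: Directly obtaining private data in federated learning with modified models,'' in \emph{Proc. ICLR}, 2022.
\bibitem{Diana} F. Diana, C. Xu, A. Nusser, and G. Neglia, ``No more guessing: A verifiable gradient inversion attack in federated learning,'' arXiv:2604.15063, 2026.
\bibitem{WLL} Z. Wang, J. D. Lee, and Q. Lei, ``Reconstructing training data from model gradient, provably,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{SPEAR} D. I. Dimitrov, M. Baader, M. N. M\"uller, and M. Vechev, ``SPEAR: Exact gradient inversion of batches in federated learning,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{Elkordy} A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr, ``How much privacy does federated learning with secure aggregation guarantee?'' \emph{Proc. Privacy Enhancing Technologies}, 2023.
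\bibitem{SW} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{Wein} A. S. Wein, ``Average-case complexity of tensor decomposition for low-degree polynomials,'' in \emph{Proc. STOC}, 2023.
\bibitem{Sohn} Y. Sohn and A. S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' in \emph{Proc. STOC}, 2025.
\bibitem{Zadik} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Proc. COLT}, 2022.
\bibitem{Dwork} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{Proc. FOCS}, 2015.
\bibitem{Chizat} L. Chizat, E. Oyallon, and F. Bach, ``On lazy training in differentiable programming,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{LM} G. Lugosi and S. Mendelson, ``Mean estimation and regression under heavy-tailed distributions: A survey,'' \emph{Found. Comput. Math.}, vol. 19, 2019.
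\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{MMM} S. Mei, T. Misiakiewicz, and A. Montanari, ``Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 59, 2022.
\bibitem{Taqqu} M. S. Taqqu, ``Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 40, 1977.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\end{thebibliography}
\end{document}
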